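# On the Communication Complexity of Federated Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods for domain adaptation need the Wasserstein distance between datasets held by different parties. The slow convergence of empirical measures does not make this task hard, since each party knows its own distribution exactly and may interact freely with the other. We show that the curse of dimensionality nevertheless persists. On the unit ball of $\mathbb R^d$, estimating $W_p$ within $\varepsilon$ takes $(1/\varepsilon)^{\Theta(d)}$ bits for every fixed $p\ge1$, every $d\ge4$ and every $\varepsilon$ below a fixed inverse polynomial in $d$. The lower bound holds for randomized protocols with any number of rounds. Its proof plants a surrogate-loss certificate, of the kind used in Wasserstein robust federated learning, and hides it from both parties. We obtain the same exponential cost for choosing mixture weights in multi-source domain adaptation. We also show that a $(1+1/\mathrm{polylog}\,n)$-approximation of the earth mover's distance in a stream requires passes times space at least $n^{1/2-o(1)}$.

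## 1 Introduction

In federated learning (FL), data stay with their owners and communication is the scarce resource. Clients usually have different distributions, so a system must decide which of them resemble a given target. The Wasserstein distance is a common measure of resemblance [1, 2].

Nguyen et al. [1] showed that training against a Wasserstein ball suits this setting. They center the ball at a mixture of the clients' distributions, dualize the worst-case risk, and fix the dual multiplier. The risk is then bounded through the average of a *surrogate loss*, which splits over the components of the mixture. For domain adaptation, they position the ball using the distances between the clients and the target. They do not consider the communication needed to obtain these distances.

This leaves a basic question: *can two parties estimate their Wasserstein distance within $\varepsilon$ using $\mathrm{poly}(d,1/\varepsilon)$ bits?* Duality gives some reason for hope. A large distance is always witnessed by one loss function, and once that function is agreed on, checking it takes one number from each party. Sample complexity is no obstacle either. Total variation is expensive to estimate from samples but cheap to estimate by sketching [3].

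We answer the question in the negative. Our contributions are:

- We turn any flow network shared by two parties into a Euclidean transport problem. Each arc becomes a mixture component and a minimum cut becomes the loss (Lemma 3.4).
- We construct networks whose flow value is hard to estimate. It follows that estimating $W_p$ takes $(1/\varepsilon)^{\Theta(d)}$ bits, with no restriction on rounds (Theorems 4.1 and 4.2).
- We derive lower bounds for choosing mixture weights and for multi-pass streaming (Section 5).

## 2 Related Work

**Federated optimal transport.** Rakotomamonjy et al. [2] compute Wasserstein distances by exchanging interpolating measures. A party can also send a subsample. For $W_2^2$ and $d>4$, about $\varepsilon^{-d/2}$ points suffice [4]. Lower bounds on sample size do not constrain general protocols.

**Sketching and communication.** Small sketches approximate $W_1$ within factors that grow with the instance [5, 6]. For unrestricted protocols, Andoni et al. [7] proved that a factor-$D$ approximation over $\{0,1\}^d$ needs $\Omega(d/D)$ bits. The Gap-Hamming bound [8] gives $\Omega(\varepsilon^{-2})$ bits for additive error $\varepsilon$ when $d\gtrsim\log(1/\varepsilon)$. To our knowledge, no bound superpolynomial in $d/\varepsilon$ was known for unrestricted protocols. The one-way and few-pass bounds for related graph problems [9, 10] say nothing once $\mathrm{poly}(1/\varepsilon)$ rounds are allowed.

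**Query lower bounds.** The closest work in technique is that of Behnezhad et al. [11], who hide long augmenting paths from local algorithms by adding decoy vertices. We borrow the idea of decoys, with a different construction and analysis. Azarmehr et al. [12] proved nearly quadratic query bounds for the earth mover's distance in an unknown metric. In our setting the metric is public, and we need sparse instances. We also use the birthday argument of Goldreich and Ron [13], the transcript comparison of Patarin [14], and the lifting theorem of Chattopadhyay et al. [15].

## 3 Federated Wasserstein Estimation

### 3.1 Communication Model

A client holds a finitely supported distribution $P$ on the Euclidean unit ball of $\mathbb R^d$, and a target holds another one, $Q$. For $1\le p<\infty$, let

$$W_p(P,Q)=\min_{\pi}\big(\mathbf E_{(x,y)\sim\pi}\|x-y\|^p\big)^{1/p},$$

where $\pi$ ranges over the couplings of $P$ and $Q$. Recall that $W_p\ge W_1$.

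The parties share randomness, have unlimited computing power, and may use any number of rounds. Let $\mathsf C_p(d,\varepsilon)$ be the least worst-case number of bits with which the target can estimate $W_p(P,Q)$ within $\varepsilon$, with probability at least $2/3$. Quantization gives a baseline.

**Proposition 3.1.** *For $\varepsilon\le1$, one message of $O\big((5/\varepsilon)^d(d+p)\log(5/\varepsilon)\big)$ bits suffices.*

### 3.2 Surrogate Certificates

Let $Y$ be a finite set containing the support of $Q$. For a loss $\ell:Y\to\mathbb R$ and a multiplier $\gamma>0$, the surrogate loss is

$$\phi_\gamma(x)=\max_{y\in Y}\{\ell(y)-\gamma\|x-y\|\}.$$

The following is weak Kantorovich duality for $p=1$, in a form resembling the decomposition in [1].

**Lemma 3.2.** *If $P=\sum_e\lambda_eP_e$ is a mixture, then*

$$\gamma W_1(P,Q)\ \ge\ \mathbf E_Q[\ell]-\sum_e\lambda_e\mathbf E_{P_e}[\phi_\gamma].$$

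To see this, integrate $\ell(y)-\phi_\gamma(x)\le\gamma\|x-y\|$ against an optimal coupling. Since all components share one multiplier, a certificate can be designed one component at a time.

### 3.3 Instance Design and Analysis

**Definition 3.3.** A *shared network* is a public directed multigraph without isolated vertices, with arc set $E$ and distinct terminals $s,s'$. The client holds $\alpha\in\{0,1\}^E$ and the target holds $\beta\in\{0,1\}^E$. An arc $e$ is *live* if $\alpha_e=\beta_e=1$. The *value* is the largest number of arc-disjoint live paths from $s$ to $s'$.

**Lemma 3.4 (Flows as transport).** *Let $n=4|E|$, $h\ge2$ and $r=(2n)^{-1/(h-1)}$. Let $F$ be a positive integer no larger than the out-degree of $s$. Without communicating, the parties can build uniform distributions $P,Q$ on $n$-point multisets in $\mathbb R^{2h}$ such that:*

*(a) Points of $P$ have norm $\sqrt2$, points of $Q$ have norm $1$, and the two supports are at distance at least $1$.*

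*(b) If the value is at least $F$, then $W_p(P,Q)=1$ for all $p$.*

*(c) If the value is at most $F/2$, then $W_1(P,Q)\ge1+r^2F/(6n)$.*

We next define a random graph with a hidden cut. For a large integer $L$, set

$$N=2^L,\quad \Delta=100L,\quad k=600\Delta L^2,\quad \delta=\frac1{100k\Delta},\quad F=\Big\lfloor\frac N{12k}\Big\rfloor,\quad T=\Big\lfloor\frac{\sqrt N}{L^4}\Big\rfloor.$$

Asymptotic statements about this graph refer to $L\to\infty$.

**Labels.** A label is a pair $(c,i)\in\{1,2,3\}\times\mathbb Z_{2k}$, consisting of a *cycle* $c$ and a *position* $i$. Let $K$ be the following symmetric Markov kernel. With probability $1-\delta$ it takes a *step* to $(c,i\pm1)$, with a fair sign. With probability $\delta$ it *resets* to a uniform label. Put $\kappa=6kK$. Then $\kappa\le3k$, and every row and column of $\kappa$ has average $1$.

**Arcs.** Give the vertices $v\in\{0,1\}^L$ independent uniform labels $\sigma_v$. Given the labels, each ordered pair $(u,v)$ with $u\ne v$ is an arc of $G$ independently, with probability $\Delta\kappa(\sigma_u,\sigma_v)/N$.

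**Marks.** Vertices labeled $(1,0)$ are marked as sources. In the *near world*, vertices labeled $(1,k)$ are marked as sinks. In the *far world*, the sinks are the vertices labeled $(2,k)$. All other vertices are unmarked.

**Lemma 3.5 (Flow gap).** *With probability $1-o(1)$, the near world has $F$ vertex-disjoint paths from sources to sinks. With probability $1-o(1)$, the far world has at most $F/2$ arc-disjoint such paths.*

**Lemma 3.6 (The cut is hidden).** *Suppose a randomized algorithm adaptively tests at most $2TN$ ordered pairs for being arcs and asks for the marks of at most $T$ vertices. Then its acceptance probabilities in the two worlds differ by $o(1)$.*

**Remark 3.7.** The two lemmas are compatible because $k^{-2}\ll\delta\ll(k\Delta)^{-1}$. Resets are too rare to carry much flow. However, an explorer who cannot see positions needs about $k^2$ steps to cross a cycle, and meets a reset long before that. The unmarked third cycle prevents the explorer from detecting and avoiding all resets.

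## 4 Communication Lower Bounds

**Theorem 4.1 (Gap problem).** *There is an absolute constant $c>0$ such that, for every large $L$, some $n=\Theta(2^LL^{10})$ has the following property. Let $h\ge2$ and $0<g\le c\,n^{-2/(h-1)}L^{-13}$. Consider uniform distributions on $n$-point multisets in $\mathbb R^{2h}$ that satisfy Lemma 3.4(a). Any protocol that distinguishes, with probability $2/3$, between*

$$W_p(P,Q)=1\ \text{ for all }p\qquad\text{and}\qquad W_1(P,Q)\ge1+g$$

*uses $\Omega(\sqrt n/L^9)$ bits.*

The proof routes $G$ through a public switching network in which each switch depends on at most $2N$ vertex pairs. Lemma 3.6 then bounds the number of switches that must be inspected. Lifting turns this into a communication bound for shared networks, and Lemma 3.4 transfers it to transport.

**Theorem 4.2 (Curse of dimensionality).** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $p\ge1$, $d\ge4$ and $\varepsilon\le\varepsilon_0$,*

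$$\mathsf C_p(d,\varepsilon)\ \ge\ (1/\varepsilon)^{\,c\min\{d,\ \varepsilon^{-1/30}\}}.$$

*Hence $\mathsf C_p(d,\varepsilon)=(1/\varepsilon)^{\Theta(d)}$ for fixed $p$ and $\varepsilon\le\min\{\varepsilon_0,d^{-30}\}$. For fixed $d\ge4$ and $\varepsilon\to0$,*

$$\mathsf C_p(d,\varepsilon)\ \ge\ (1/\varepsilon)^{(\lfloor d/2\rfloor-1)/4-o(1)}.$$

**Remark 4.3.** In this range, interaction can improve on sending a histogram only by a constant factor in the exponent. We do not determine that factor. For constant $\varepsilon$ our bound stops growing with $d$, so it does not exclude a cost of the form $\exp(\mathrm{poly}(1/\varepsilon))\cdot\mathrm{poly}(d)$.

## 5 Applications

**Multi-source domain adaptation:** Nguyen et al. [1] seek weights $\lambda$ that bring the mixture $P_\lambda$ of the clients close to the target. Finding such weights is hard even if the distance is never reported.

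**Corollary 5.1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $p\ge1$, $d\ge5$ and $\varepsilon\le\varepsilon_0$. Let $P_1,P_2,Q$ be distributions on the unit ball, and put $P_\lambda=(1-\lambda)P_1+\lambda P_2$. Finding, with probability $2/3$, a weight $\widehat\lambda\in[0,1]$ such that*

$$W_p(P_{\widehat\lambda},Q)\le\min_{\lambda\in[0,1]}W_p(P_\lambda,Q)+\varepsilon$$

*requires $(1/\varepsilon)^{c\min\{d,\varepsilon^{-1/60}\}}$ bits between the holders of $P_1$ and $Q$. This holds even when $P_2$ is a public point mass.*

**Multi-pass streaming:** Suppose the points of two $n$-point multisets arrive in an insertion-only stream.

**Corollary 5.2.** *There is an absolute constant $c>0$ such that, for infinitely many $n$ and some $d=O(\log n)$, the following holds. Any randomized algorithm that approximates $W_p$ within a factor $1+c/\log^{13}n$, using $R$ passes and $S$ bits of memory, has $RS=\Omega(\sqrt n/\log^9n)$.*

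In particular, no $(1+\varepsilon)$-approximation scheme for the earth mover's distance has both passes and space bounded by $\mathrm{poly}(d,\log n,1/\varepsilon)$.

## 6 Conclusion

A fixed multiplier makes the Wasserstein certificate of a given loss cheap to evaluate across clients. We built instances whose certificate the clients cannot find cheaply. As a result, estimating a Wasserstein distance, or positioning a Wasserstein ball optimally, takes $(1/\varepsilon)^{\Omega(d)}$ bits at inverse-polynomial accuracy. The exact exponent and the case of constant accuracy remain open.

# Appendix

## A Proof of Proposition 3.1

The client moves its mass to a public $(\varepsilon/2)$-net of the unit ball, of size $J\le(5/\varepsilon)^d$. It rounds the masses to multiples of $1/\lceil J(4/\varepsilon)^p\rceil$, keeping their sum equal to one, and sends them. Rounding moves at most $(\varepsilon/4)^p$ of the mass, by a distance of at most $2$. The transmitted distribution is therefore within $\varepsilon$ of $P$ in $W_p$. The target outputs its distance to $Q$. ∎

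## B Proof of Lemma 3.4

We use the classical correspondence between flows and edge orientations with prescribed in-degrees.

**Geometry.** For each arc $e=(u,v)$, introduce three vertices $e_1,e_2,e_3$. Add one further vertex $\bot$. Call the network vertices and all $e_2$ *left*, and call $\bot$ and all $e_1,e_3$ *right*. There are at most $5|E|+1\le2n$ vertices.

By a volume comparison, a maximal $r$-separated subset of the unit ball of $\mathbb R^{h-1}$ has at least $r^{-(h-1)}=2n$ points. Lifting it to the upper hemisphere does not decrease distances. We can thus assign to the vertices $w$ unit vectors $z_w\in\mathbb R^h$ at mutual distance at least $r$.

Put $y_w=(z_w,0)$ for left $w$ and $y_w=(0,z_w)$ for right $w$. Represent a pair $\{w,w'\}$, with $w$ left and $w'$ right, by the point $(z_w,z_{w'})$. This point is at distance exactly $1$ from $y_w$ and $y_{w'}$. Its distance from every other $y_{w''}$ is at least $\sqrt{1+r^2}\ge1+r^2/3$.

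**Distributions.** For $e=(u,v)$, let $P_e$ be uniform on the four pairs

$$\{u,e_1\},\quad\{e_1,e_2\},\quad\{e_2,e_3\},\quad\{e_3,v\},$$

except that the first is replaced by $\{u,\bot\}$ if $\alpha_e=0$. The client sets $P=|E|^{-1}\sum_eP_e$.

For each $e=(u,v)$, the target places four units of mass. They go to $u,e_1,e_2,e_3$ if $\beta_e=1$, and to $u,e_1,e_3,e_3$ if $\beta_e=0$. The target then moves $F$ units from $s$ to $s'$, which the out-degree of $s$ permits. A unit at $w$ means mass $1/n$ at $y_w$. This defines $Q$ and proves (a).

**Proof of (b).** Fix $F$ arc-disjoint live paths. On an arc of these paths, send each pair to its second listed vertex. The arc delivers units to $e_1,e_2,e_3,v$.

On any other arc, send each pair to its first listed vertex, except that $\{e_2,e_3\}$ goes to $e_3$ when $\beta_e=0$. Such an arc delivers exactly the four units that the target placed for it.

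Relative to the target's initial placement, each path arc $(u,v)$ moves one unit from $u$ to $v$. These changes telescope to $F$ units moved from $s$ to $s'$. We have therefore coupled $P$ and $Q$ with every distance equal to $1$. By (a), this coupling is optimal.

**Proof of (c).** By the max-flow min-cut theorem, some set $A$ of network vertices contains $s'$, omits $s$, and is entered by at most $F/2$ live arcs. Extend $A$ arc by arc as follows, leaving $\bot$ outside.

| Case for $e=(u,v)$ | Added to $A$ | Target's units for $e$ in $A$ | Pairs of $P_e$ meeting $A$ |
|---|---|---|---|
| $u\in A$ | $e_1,e_2,e_3$ | 4 | 4 |
| $u,v\notin A$ | none | 0 | 0 |
| $u\notin A$, $v\in A$, $\alpha_e=0$ | $e_1,e_2,e_3$ | 3 | 3 |
| $u\notin A$, $v\in A$, $\alpha_e=1$, $\beta_e=0$ | $e_3$ | 2 | 2 |
| $u\notin A$, $v\in A$, $e$ live | none | 0 | 1 |

Take the loss $\ell(y_w)=\mathbf 1[w\in A]$ and the multiplier $\gamma=3/r^2$. For a pair $x$ and a vertex $w\notin x$, we have $\ell(y_w)-\gamma\|x-y_w\|\le-\gamma$. Hence

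$$\phi_\gamma(x)=\mathbf 1[x\text{ meets }A]-\gamma.$$

The last two columns of the table agree except on live arcs entering $A$. The transfer from $s$ to $s'$ adds $F$ units to $A$. Lemma 3.2 now gives

$$\gamma W_1(P,Q)\ge\gamma+\frac{F-F/2}{n},$$

which is (c). ∎

## C Proof of Lemma 3.5

**Near world.** Each label has $N/(6k)$ vertices in expectation. By Chernoff's bound, every label has at least $F$ vertices with probability $1-o(1)$. Condition on such labels, and choose $F$ vertices of each label $(1,0),\dots,(1,k)$.

Arcs from one chosen set to the next appear independently with some probability $q\ge2k\Delta/N$. For large $L$, we have $qF\ge8L$.

If two consecutive sets have no perfect matching, Hall's theorem gives an empty $a\times(F-a+1)$ rectangle for some $a$. Put $j=\min\{a,F-a+1\}$. There are at most $F^{2j}$ rectangles of this shape, and each is empty with probability at most $e^{-qjF/2}\le e^{-4Lj}$. Summing over $a$ and over the $k$ consecutive pairs gives failure probability $O(k/N^2)$. The matchings concatenate into $F$ vertex-disjoint paths.

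**Far world.** Every path from a source to a sink uses an arc leaving cycle $1$. Given the labels, these arcs are independent. Their expected number is at most $N\Delta\delta=N/(100k)\le F/8$. By Chernoff's bound, there are at most $F/2$ of them with probability $1-o(1)$. ∎

## D Proof of Lemma 3.6

We first analyze a *growth game*. A player adaptively creates at most $t$ nodes. Each new node is either a root, with a uniform label, or a child of an existing node of the player's choice. A child's label is drawn from $K$ given its parent's label. The player sees only the marks.

**Lemma D.1.** *The player's views in the two worlds are within total variation distance $2t^2\exp(-k\sqrt{\delta/6})$.*

*Proof.* Call a connected component of step edges a *cluster*. Let $B$ be the event that some cluster contains both a node at position $0$ and a node at position $k$.

**Fact 1: the views can be coupled to agree until $B$ occurs.**

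When a cluster starts, draw its initial position and decide whether its cycle is $3$. If it is not, postpone the choice between cycles $1$ and $2$ until the cluster first reaches position $0$ or $k$.

At that moment, in either world, a fair coin decides whether the node is marked. Use the same coin in both worlds. Later nodes of the cluster at that position show the same mark. Nodes at positions other than $0$ and $k$ are unmarked, and resets do not depend on the parent's label. So the views agree until a cluster reaches the second of the two positions.

**Fact 2: in either world, $\Pr(B)\le2t^2\exp(-k\sqrt{\delta/6})$.**

Let $v_j$ be the $j$th node created. Let $B_j$ be the event that $v_j$ has position $\pm k/2$ and that some descending path of step edges from $v_j$ has increments whose sum is at least $k/2$ in absolute value.

Suppose $B$ occurs. From the top node of the cluster there are descending paths to positions $0$ and $k$. The two positions $\pm k/2$ separate $0$ from $k$ in $\mathbb Z_{2k}$, so one of these paths visits one of them. Thus $B\subseteq\bigcup_{j\le t}B_j$.

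Fix $j$, and condition on a history up to the creation of $v_j$ in which its position is $\pm k/2$. Modify the game by changing the cycle of $v_j$ to $3$. This affects only $v_j$ and its descendants along step edges. Until $B_j$ occurs, none of these is at position $0$ or $k$, so they are unmarked in both games. Hence the modification does not change the probability of $B_j$.

In the modified game, call $v_j$ *quiet*. Call a child of a quiet node quiet if it arises from a step or from a reset into cycle $3$. All quiet nodes lie in cycle $3$ and are unmarked. A child of a quiet node fails to be quiet with probability $2\delta/3$. Its label is then uniform on cycles $1$ and $2$, whatever the position of its parent.

We can therefore play the whole game while deciding, for edges out of quiet nodes, only whether the child is quiet. The types of the edges between quiet nodes can be drawn afterwards, independently. Each is a reset with probability

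$$\frac{\delta/3}{1-2\delta/3}\ge\frac\delta3,$$

and otherwise a step with a fair sign.

Consider a quiet node at depth $a\ge1$ below $v_j$. By Hoeffding's inequality, the probability that its path from $v_j$ consists of steps whose sum is at least $k/2$ in absolute value is at most

$$e^{-\delta a/3}\cdot2e^{-k^2/(8a)}\le2e^{-k\sqrt{\delta/6}}.$$

The last step is the inequality of arithmetic and geometric means. A union bound over at most $t$ quiet nodes and $t$ values of $j$ proves Fact 2. ∎

We now compare the graph with the growth game. We may assume that the algorithm is deterministic and repeats no query. Whenever it finds an arc, we reveal the marks of both endpoints for free. A vertex is *seen* once its mark has been revealed.

**An ideal oracle.** This oracle answers each pair query "arc" independently with probability $\Delta/N$. It draws labels only when vertices become seen:

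- A mark query at an unseen vertex draws a uniform label.
- An arc with one seen endpoint draws the other label from $K$.
- An arc with no seen endpoint draws one label uniformly and the other from $K$.

The oracle aborts if an arc joins two vertices that are already seen, or if more than $4T\Delta$ arcs are found.

Before an abort, at most $t=9T\Delta$ vertices are seen, and $t^2=O(N/L^6)$. At most $t^2$ queries join two seen vertices, so the first kind of abort has probability at most $t^2\Delta/N=o(1)$. The expected number of arcs found is at most $2T\Delta$, so the second kind has probability $o(1)$ by Chernoff's bound.

The answers to pair queries are independent of the labels. The ideal interaction is therefore a randomized strategy in the growth game. Since $k\sqrt{\delta/6}=L$, Lemma D.1 shows that the two ideal worlds are within distance $2t^2e^{-L}=o(1)$.

**Comparison with the real graph.** Fix a world and a transcript $\tau$ without an abort. Let $I$ be the set of pairs found to be arcs, and let $U$ be the set of the other queried pairs. Define

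$$\Phi(\sigma)=\mathbf 1[\text{the marks agree with }\tau]\prod_{(u,v)\in I}\kappa(\sigma_u,\sigma_v).$$

This depends only on the labels of seen vertices. The arcs in $I$ form a forest and $K$ is symmetric. With expectations over independent uniform labels, we thus have

$$\Pr_{\rm ideal}(\tau)=\Big(\frac\Delta N\Big)^{|I|}\Big(1-\frac\Delta N\Big)^{|U|}\mathbf E[\Phi],$$

$$\Pr_{\rm real}(\tau)=\Big(\frac\Delta N\Big)^{|I|}\,\mathbf E\Big[\Phi\prod_{(u,v)\in U}\Big(1-\frac{\Delta\kappa(\sigma_u,\sigma_v)}N\Big)\Big].$$

Condition on the labels of the seen vertices. If a pair in $U$ has an unseen endpoint, the conditional mean of its $\kappa$ is $1$. There are at most $t^2$ other pairs, and for them $\kappa\le3k$. Apply Jensen's inequality and the bound $\ln(1-x)\ge-x-x^2$, valid on $[0,1/2]$. The conditional mean of the product over $U$ is then at least

$$\exp\Big(-\frac{\Delta|U|}N-\frac{3k\Delta t^2}N-2TN\Big(\frac{3k\Delta}N\Big)^2\Big)\ \ge\ \Big(1-\frac\Delta N\Big)^{|U|}\big(1-O(L^{-2})\big).$$

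So $\Pr_{\rm real}(\tau)\ge(1-o(1))\Pr_{\rm ideal}(\tau)$, uniformly over transcripts without an abort. These transcripts have ideal probability $1-o(1)$. In each world, the real and ideal transcripts are therefore within distance $o(1)$. The triangle inequality completes the proof. ∎

## E Proof of Theorem 4.1

Write $R^{\rm dt}$ and $R^{\rm cc}$ for randomized query complexity and public-coin communication complexity, both with error $1/3$. Let $\mathrm{IP}_b$ be the inner product modulo $2$ on $b$ bits. We use the following consequence of the main theorem of [15].

**Proposition E.1 (Lifting [15]).** *There is an absolute constant $C$ such that, for every $m\ge2$, every partial Boolean function $f$ on $\{0,1\}^m$ and $b=\lceil C\log m\rceil$, the two-party problem*

$$(x,y)\mapsto f\big(\mathrm{IP}_b(x_1,y_1),\dots,\mathrm{IP}_b(x_m,y_m)\big)$$

*has $R^{\rm cc}\ge R^{\rm dt}(f)/C-C$.*

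**Step 1: a public switching network.** We use de Bruijn routing. A *cell* is a pair $(j,w)$ with $0\le j\le L$ and $w\in\{0,1\}^L$. Each cell has $H=6k\Delta$ *slots*. The network's vertices are $s$, $s'$, the vertices of $G$, and the slots. Its arcs, called *switches*, are:

- $s\to v$ and $v\to s'$, for each vertex $v$ of $G$;
- an arc from $v$ to each slot of $(0,v)$, and from each slot of $(L,v)$ to $v$;
- an arc from each slot of $(j,w)$ to each slot of $(j+1,w')$, whenever $w'$ arises from $w$ by dropping the first bit and appending a bit.

There are $m=2N+2NH+2LNH^2=\Theta(NL^9)$ switches. For a setting of the switches, let $f=1$ if those that are on contain $F$ arc-disjoint paths from $s$ to $s'$. Let $f=0$ if they contain at most $F/2$. Otherwise $f$ is undefined.

**Step 2: $R^{\rm dt}(f)>T$.** A pair $(u,v)$ *passes through* $(j,w)$ if bits $j+1,\dots,j+L$ of the concatenation $uv$ equal $w$. At most $N$ pairs pass through each cell. Assign the slots of a cell to the arcs of $G$ passing through it, in lexicographic order, until the slots run out.

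Turn on $s\to v$ if $v$ is a source, and $v\to s'$ if $v$ is a sink. Turn on a switch between a vertex and a slot if the slot is assigned. Turn on a switch between two slots if both are assigned to the same arc. Leave all other switches off.

Given the labels, the number of arcs through a cell is a sum of independent indicators with mean at most $3k\Delta$. It exceeds $H$ with probability at most $e^{-k\Delta}$. So with probability $1-o(1)$, no cell runs out of slots. In that case the switches that are on form a subdivision of $G$, with $s$ joined to the sources and the sinks joined to $s'$. By Lemma 3.5, $f=1$ in the near world and $f=0$ in the far world, each with probability $1-o(1)$.

The state of any switch is determined by one mark query or by at most $2N$ pair queries. An algorithm computing $f$ with $T$ queries would therefore contradict Lemma 3.6.

**Step 3: a shared network.** Replace each switch $i$ by a branching program for $\mathrm{IP}_b(x_i,y_i)$, where the client holds $x_i$ and the target holds $y_i$. The program has states $(j,q)\in\{0,\dots,b\}\times\{0,1\}$. Identify $(0,0)$ with the tail of the switch and $(b,1)$ with its head.

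For each $1\le j\le b$ and $q,a,a'\in\{0,1\}$, add an arc $e$ from $(j-1,q)$ to $(j,q\oplus aa')$, with

$$\alpha_e=\mathbf 1[x_{ij}=a],\qquad\beta_e=\mathbf 1[y_{ij}=a'].$$

The live arcs of a program form two disjoint paths. The one starting at $(0,0)$ ends at $(b,1)$ exactly when the inner product is $1$. Hence the value of the shared network equals the flow value of the switch setting $(\mathrm{IP}_b(x_i,y_i))_{i\le m}$. By Proposition E.1, distinguishing value at least $F$ from value at most $F/2$ takes $\Omega(T)$ bits.

**Step 4: transport.** The shared network has $8bm$ arcs, and $s$ has out-degree at least $N\ge F$. Apply Lemma 3.4 with $n=32bm=\Theta(NL^{10})$. We have

$$F/n=\Theta(L^{-13}),\qquad r^2\ge\tfrac14n^{-2/(h-1)},\qquad T=\Theta(\sqrt n/L^9).$$

These give the stated gap and communication bound. ∎

## F Proof of Theorem 4.2

Divide the points of Theorem 4.1 by $\sqrt2$, so that they lie in the unit ball. With $g=3\varepsilon$, the two cases then differ by more than $2\varepsilon$. An estimate within $\varepsilon$ solves the gap problem, and one more bit announces the answer.

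For the first bound, put

$$d'=\min\{d,\lfloor\varepsilon^{-1/30}\rfloor\},\qquad h=\lfloor d'/2\rfloor,\qquad L=\Big\lfloor\frac{(h-1)\log_2(1/\varepsilon)}8\Big\rfloor.$$

If $\varepsilon_0$ is small, then $h\ge2$, $L$ is large, and $n\le2^{2L}$. Thus $n^{-2/(h-1)}\ge\varepsilon^{1/2}$. Also $L^{13}\le\varepsilon^{-13/30}\log_2^{13}(1/\varepsilon)$. Theorem 4.1 therefore admits every gap up to

$$c\,\varepsilon^{14/15}\log_2^{-13}(1/\varepsilon),$$

which exceeds $3\varepsilon$. The communication is at least $2^{L/3}=(1/\varepsilon)^{\Omega(d')}$. Proposition 3.1 gives the matching upper bound.

For fixed $d$, take $h=\lfloor d/2\rfloor$ and the largest $L$ for which the gap $3\varepsilon$ is admitted. Then $n=(1/\varepsilon)^{(h-1)/2-o(1)}$, and Theorem 4.1 gives the last bound. ∎

## G Proofs of Corollaries 5.1 and 5.2

**Corollary 5.1.** Work in the ball of radius $\sqrt2$, where the allowed error is $\varepsilon'=\sqrt2\varepsilon$. Put $g=\sqrt{50\varepsilon'}$. Let $(P_1,Q)$ be an instance of the gap problem in the first $d-1$ coordinates. By Appendix F, applied with accuracy $g/3$, this problem requires the stated number of bits.

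All points of $Q$ have norm $1$. Let $P_2$ be a point mass on the last coordinate axis, at distance $1+g/2$ from each of them. For small $g$, this point is within distance $2$ of every point of $P_1$.

Suppose first that $W_p(P_1,Q)=1$. By Lemma 3.4(a), $W_p(P_\lambda,Q)\ge1+\lambda g/2$, and the optimum equals $1$. A correct output thus satisfies $\widehat\lambda\le2\varepsilon'/g=g/25$.

Suppose instead that $W_1(P_1,Q)\ge1+g$. Taking $\lambda=1$ shows that the optimum is at most $1+g/2$. Every $\lambda\le g/25$ has

$$W_p(P_\lambda,Q)\ge W_1(P_1,Q)-2\lambda\ge1+\tfrac{23}{25}g>1+\tfrac g2+\varepsilon'.$$

Comparing $\widehat\lambda$ with $g/25$ therefore solves the gap problem. ∎

**Corollary 5.2.** Take $h=L+1$ in Theorem 4.1. The dimension is $O(\log n)$ and the gap is $\Omega(\log^{-13}n)$. Place the client's points before the target's in the stream. The parties can simulate $R$ passes by exchanging the memory at most $2R$ times. Hence $RS=\Omega(\sqrt n/\log^9n)$. ∎
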